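# Can Label Privacy Make Selection Impartial?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In impartial selection, $n$ agents nominate one another for a prize, and no agent may affect its own probability of winning. The error of a rule is the worst-case expected number of nominations by which its winner trails the most nominated agent. The best previous bounds we know of are $O(\sqrt n)$ when each agent makes one nomination and $O(n^{2/3}\ln^{1/3}n)$ in general, against a constant lower bound. We give an exactly impartial randomized rule with error $O(1+\ln m)$, where $m$ bounds the number of nominations per agent. The optimal error is therefore $\Theta(1)$ for single nominations and for every fixed $m$, and it is $O(\ln n)$ without restrictions. The construction starts from an argument used to bound label inference attacks under label differential privacy: replacing one private label by a dummy removes all dependence on that label, at a cost controlled by the privacy parameter. We use this replacement as a step of the algorithm, and repeat it at geometrically increasing privacy parameters.

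## 1 INTRODUCTION

Many groups choose a winner from among their own members, who are then both voters and candidates. A selection rule is *impartial* if no member's ballot affects that member's chance of winning (Alon et al., 2011; Holzman and Moulin, 2013). An impartial rule cannot always choose the most nominated agent, and the basic question is how much it must lose.

In multiplicative terms the answer is a factor of two (Fischer and Klimm, 2015), but the hard instances have very few nominations. Caragiannis et al. (2019) therefore proposed to measure the loss additively. They obtained error $O(\sqrt n)$ for single nominations and $O(n^{2/3}\ln^{1/3}n)$ for unrestricted nominations. For general randomized rules, only constant lower bounds are known. To our knowledge, it has remained open whether the error must grow with $n$ at all, even for single nominations.

In this paper, we approach the question through label differential privacy (label-DP). Wu et al. (2023) bound the advantage of a label inference attack by replacing the attacked label with a fixed dummy. The new output is independent of that label, and privacy keeps it close to the real output. If we regard each ballot as a private label, impartiality asks for the same independence, but only for the winner's label. We first show that one replacement is not enough. Whatever private rule it is applied to, the error is $\Omega(\sqrt n)$.

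We then show that repeated replacement works. The prize starts with a random holder and is offered to challengers drawn with increasing accuracy. Each handover replaces the ballots of both parties by dummies, and a failed handover is followed by one offer to a runner-up. The resulting rule is exactly impartial and always selects a winner. Its error is $O(1+\ln m)$ when every agent makes at most $m$ nominations. This settles the question for every fixed $m$. For unrestricted nominations it improves the bound from polynomial to logarithmic (Table 1).

| Nominations per agent | Previous upper bound | This paper | Lower bound |
|---|---|---|---|
| One | $O(\sqrt n)$ | $O(1)$ | $1/2$ |
| Any fixed number | $O(\sqrt n)$ | $O(1)$ | $1/2$ |
| Unrestricted | $O(n^{2/3}\ln^{1/3}n)$ | $O(\ln n)$ | $1/2$ |

*Table 1: Additive error of impartial selection when randomization is allowed.*

## 2 PRELIMINARIES

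**Notations.** There are $n\ge2$ agents and a budget $m\ge1$. The ballot of agent $k$ is a vector $y_k\in[0,1]^n$ with $y_{kk}=0$ and $\sum_i y_{ki}\le m$. A *profile* is $y=(y_1,\dots,y_n)$. The usual models have ballots in $\{0,1\}^n$, and some forbid the zero ballot (abstention). Our upper bound applies to them by restriction.

The *score* of agent $i$ is $d_i(y)=\sum_k y_{ki}$, and its *gap* is $\gamma_i(y)=\max_j d_j(y)-d_i(y)$. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$.

For a function $f$ of the profile, $T_kf$ denotes $f$ evaluated with ballot $k$ replaced by zero. The operators $T_k$ commute, are idempotent, and preserve sums, products and pointwise inequalities. We put $T_S=\prod_{k\in S}T_k$. A function $f$ does not depend on $y_k$ exactly when $T_kf=f$.

**Definition 1 (Impartial selection).** A *rule* maps each profile $y$ to a probability vector $p(y)$ on $[n]$. It is *impartial* if $T_ip_i=p_i$ for every $i$. Its *error* is $\sup_y\sum_i p_i(y)\gamma_i(y)$.

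**Definition 2 ($\varepsilon$-label-DP).** With ballots as labels, a rule $q$ is $\varepsilon$-label-DP if $q_i(y)\le e^{\varepsilon}q_i(y')$ for every $i$ and all profiles $y,y'$ that differ in one ballot (Dwork et al., 2006; Chaudhuri and Hsu, 2011).

**Impartial selection rules.** The closest earlier guarantees come from four approaches.

1. *Sampling* (Caragiannis et al., 2019) disqualifies a random set of agents and uses their ballots to choose among the rest. This gives the bounds $O(\sqrt n)$ and $O(n^{2/3}\ln^{1/3}n)$. The same paper proves an $\Omega(\sqrt n)$ lower bound for its class of strong sample mechanisms.

2. *Permutation and slicing rules* (Fischer and Klimm, 2015; Bousquet et al., 2014) examine agents in a random order. They attain the optimal worst-case ratio $1/2$, and a ratio tending to $1$ as the top score grows, respectively.

3. *Iterated deletion* (Cembrano et al., 2022) removes the ballots of high-scoring agents. It is deterministic and has error $O(n^{(1+\kappa)/2})$ when $m=O(n^\kappa)$. The same paper shows that deterministic rules have no nontrivial additive guarantee for unrestricted nominations.

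4. *Prior information* (Caragiannis et al., 2023) gives polylogarithmic error on average when nominations are drawn independently from a suitable known distribution. Our bound holds on every profile.

## 3 DOES LABEL REPLACEMENT GIVE IMPARTIAL SELECTION?

### 3.1 Impartiality as Zero Advantage

Wu et al. (2023) define the *advantage* of an attack as its expected utility minus that of the best guess made without seeing the output. They prove that, for independent labels and utilities in $[0,1]$, $\varepsilon$-label-DP bounds the advantage by $1-2/(1+e^\varepsilon)$.

Consider an attacker who knows all ballots except $y_i$, learns whether $i$ won, and tries to guess $y_i$. If the rule is impartial, this observation is independent of $y_i$ and gives no advantage. If two ballots give $i$ winning probabilities that differ by $\delta$, then the uniform prior on those two ballots allows advantage $\delta/2$. Thus a rule is impartial exactly when this attacker has no advantage under any prior. Privacy makes the advantage small, whereas we need it to vanish.

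### 3.2 Impossibility of One-Step Replacement

The proof of Wu et al. suggests a direct conversion. Given an $\varepsilon$-label-DP rule $q$, select agent $i$ with probability
$$p_i=e^{-\varepsilon}\,T_iq_i\le q_i. \tag{1}$$
With the remaining probability select nobody, which counts as score zero. Each $p_i$ is independent of $y_i$. However, this conversion cannot improve on sampling for single nominations.

**Theorem 1.** *For $n\ge4$, every $\varepsilon\ge0$ and every $\varepsilon$-label-DP rule $q$, the conversion (1) has error at least $\lfloor\sqrt n\rfloor/4$, even for $m=1$.*

*Proof.* Let $E$ be the error. Suppose first that $\varepsilon\ge n^{-1/2}$. Let agent 1 abstain and let everyone else nominate agent 1. Since $p_1\le e^{-\varepsilon}$, we get $E\ge(1-e^{-\varepsilon})(n-1)\ge\sqrt n/4$.

Otherwise put $g=\lfloor\sqrt n\rfloor\le n-2$. In profile $y$, let $g$ agents outside $\{1,2\}$ nominate agent 1. In profile $y'$, let them nominate agent 2. All other agents abstain. Then $E\ge g(1-q_1(y))$ and $E\ge g\,q_1(y')$. Privacy gives $q_1(y)\le e^{\varepsilon g}q_1(y')\le e\,q_1(y')$. Hence $E\ge g/(1+e)\ge g/4$. ∎

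The difficulty is the probability that (1) leaves unassigned, which can cost $n-1$ per unit. We will leave it with an agent who is already a good candidate.

## 4 REPEATED REPLACEMENT PROVABLY BOUNDS THE ERROR

**Theorem 2.** *There is an absolute constant $C$ such that, for all $n\ge2$ and $m\ge1$, some impartial rule has error at most $C(1+\ln m)$.*

Section 4.1 constructs the selection rules from which challengers are drawn. Section 4.2 combines them into an impartial rule, and Section 4.3 bounds its error.

### 4.1 One-Sided Privacy

The conversion (1) uses only one direction of privacy, namely $f\ge e^{-\varepsilon}T_kf$. We keep that direction and extend it to several ballots. For $\eta\ge0$ and $U\subseteq[n]$, define
$$D_k^\eta=I-e^{-\eta}T_k,\qquad D_U^\eta=\prod_{k\in U}D_k^\eta .$$
Thus $D_k^\eta f$ is what remains of $f$ after a part independent of $y_k$ has been removed. We abbreviate $D^\eta_{\{i,k\}}$ to $D^\eta_{ik}$.

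**Definition 3 (Regularity).** A function $f$ is *$\eta$-regular* if $D_U^\eta f\ge0$ on every profile, for every $U$ with $|U|\le3$. This includes $U=\emptyset$, so $f\ge0$.

Expanding both sides verifies the product identity
$$D_k^{\alpha+\beta}(fg)=(D_k^\alpha f)\,g+(e^{-\alpha}T_kf)\,(D_k^\beta g). \tag{2}$$
It implies that regularity composes in the same way as privacy. The proof of the next lemma is in Appendix A.

**Lemma 1.** *Let $f$ be $\alpha$-regular and $g$ be $\beta$-regular.*

*(a) The product $fg$ is $(\alpha+\beta)$-regular. For $|U|\le3$,*
$$D_U^{\alpha+\beta}(fg)\le\sum_{U'\subseteq U}(D^\alpha_{U'}f)(D^\beta_{U\setminus U'}g).$$

*(b) For every $S\subseteq[n]$, the function $T_Sf$ is $\alpha$-regular. For $|U|\le2$,*
$$D_U^\alpha T_Sf\le e^{\alpha|S|}\,\alpha^{|U\cap S|}\,D^\alpha_{U\setminus S}f .$$

**A regular selection rule.** Put
$$a=5+\ln m,\qquad \tau(x)=\frac1{1+x^a}\quad(x\ge0).$$
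Note that $\int_0^\infty\tau\le2$. For $\eta\in(0,1]$ and a nonempty candidate set $B\subseteq[n]$, let $\rho=44a/\eta$. For $i\in B$ define
$$u_i(\theta)=\frac{(d_i-\theta)_+}{\rho},\qquad Z(\theta)=\sum_{j\in B}u_j(\theta)^a,\qquad q_i^{\eta,B}=\int_{-\infty}^{\infty}\frac{a\,u_i(\theta)^{a-1}}{\rho\,(1+Z(\theta))^2}\,d\theta. \tag{3}$$
The integrands sum to the derivative of $(1+Z(\theta))^{-1}$, which increases from $0$ to $1$. So $q^{\eta,B}$ is a probability vector on $B$. It draws a random threshold and then an agent whose score exceeds it. The next lemma is proved in Appendix B.

**Lemma 2.** *Write $q=q^{\eta,B}$. Every $q_i$ is $\eta$-regular, and the following hold on every profile.*

*(a) For $|U|\le2$ and $t\ge0$,*
$$\sum_{i\in B}D_U^\eta q_i\le\eta^{|U|},\qquad \sum_{i\in B:\ d_i\le\max_{j\in B}d_j-t}D_U^\eta q_i\le2\eta^{|U|}\,\tau(t/\rho).$$

*(b) For $i\in B$ and $k\ne i$, we have $D_i^\eta q_i\le2\eta q_i$ and $D^\eta_{ik}q_i\le2\eta D_k^\eta q_i+2\eta^2q_i$.*

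*(c) $\displaystyle\sum_{k\in[n]}\max_{i\ne k}\,q_k^{\eta,[n]\setminus\{i\}}\le2$.*

### 4.2 The Handover Rule

Let $K=\lceil\log_4n\rceil$. For $0\le l\le K$, put
$$\eta_l=4^{-l},\qquad \zeta_l=2^{-l},\qquad \rho_l=44a/\eta_l,\qquad \alpha_l=\sum_{h=l}^{K-1}\eta_h\le\tfrac43\eta_l,$$
and write $q^l=q^{\eta_l,[n]}$.

The rule maintains a *holder* $j$ and a *weight* $W$, which is a function of the profile. Initially $j$ is uniform on $[n]$ and $W$ is the constant $1/n$. On input $y$, it runs the following steps for $l=K-1,\dots,0$.

1. **Challenge.** Draw $i$ with probability $(T_jq_i^l)(y)$, and put $V=W\cdot T_jq_i^l$. If $i=j$, set $W\leftarrow V$ and go to the next round.

2. **Handover.** With probability $e^{-\alpha_l}(T_iV)(y)/V(y)$, make $i$ the holder, set $W\leftarrow e^{-\alpha_l}T_iV$, and go to the next round.

3. **Runner-up.** Otherwise put $R=D_i^{\alpha_l}V$ and $r=q^{\zeta_l,[n]\setminus\{i\}}$. Draw $k\ne i$ with probability $(T_jr_k)(y)$, and put $X=R\cdot T_jr_k$. With probability $e^{-\alpha_l-\zeta_l}(T_kX)(y)/X(y)$, select $k$. Otherwise select $j$. In both cases, stop.

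If the rule has not stopped after round $0$, it selects the holder.

**Lemma 3.** *The handover rule is well defined and impartial.*

*Proof.* The possible runs form a finite tree. Neither the tree nor the functions $W,V,R,X$ attached to its nodes depend on the input.

We claim that at the start of round $l$ the weight $W$ is $\alpha_{l+1}$-regular and satisfies $T_jW=W$. This holds initially, since $\alpha_K=0$. If it holds at the start of round $l$, then Lemmas 1 and 2 show that $V$ is $\alpha_l$-regular, and clearly $T_jV=V$. The function $e^{-\alpha_l}T_iV$ is also $\alpha_l$-regular, and it does not depend on $y_i$. So the claim holds after either kind of continuation.

Regularity of $V$ gives $R\ge0$. Since $k\ne i$, identity (2) gives
$$F:=D_k^{\alpha_l+\zeta_l}X=(D^{\alpha_l}_{ik}V)\,T_jr_k+(e^{-\alpha_l}T_kR)\,D_k^{\zeta_l}T_jr_k\ \ge0. \tag{4}$$
The random choices therefore correspond to the following decompositions into nonnegative functions:
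$$W=\sum_iW\,T_jq^l_i,\qquad V=e^{-\alpha_l}T_iV+R,\qquad R=\sum_{k\ne i}R\,T_jr_k,\qquad X=e^{-\alpha_l-\zeta_l}T_kX+F.$$
Hence all the stated probabilities lie in $[0,1]$. By induction, the probability of reaching a node equals its function evaluated at $y$. A node of value zero is never reached, so no division by zero occurs.

There are three kinds of leaves:

- The final holder $j$ wins with probability $W(y)$, and $T_jW=W$.
- A runner-up $k$ wins with probability $e^{-\alpha_l-\zeta_l}(T_kX)(y)$, which does not depend on $y_k$.
- The holder $j$ keeps the prize in Step 3 with probability $F(y)$. Here $T_jF=F$, because $T_jX=X$.

In each case the probability of the leaf does not depend on its winner's ballot. Summing over the leaves won by a given agent proves impartiality. ∎

### 4.3 Error of the Handover Rule

Fix the input $y$. From now on, gaps and functions are evaluated at $y$, after any operators have been applied.

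A *path of level $l$* is a sequence $\pi=(i_K,\dots,i_l)$ of agents. It describes the run that starts with holder $i_K$ and completes round $h$ with holder $i_h$, for $h=K-1,\dots,l$. Let $W_\pi$ be its weight and let $j(\pi)=i_l$. The next lemma says that the holder satisfies the same tail bounds as a fresh challenger.

**Lemma 4.** *For $0\le l\le K$, $|U|\le2$ and $t\ge0$,*
$$\sum_{\pi\text{ of level }l:\ \gamma_{j(\pi)}\ge t}D_U^{\alpha_l}W_\pi\ \lesssim\ \eta_l^{|U|}\,\tau(t/\rho_l).$$

*Proof.* For $l=K$, the left side vanishes unless $U=\emptyset$ and $t\le n$. In that case it is at most $1\le2\tau(t/\rho_K)$, since $\rho_K\ge n$.

For $l<K$, unrolling the updates gives
$$W_\pi=\frac{c_\pi}{n}\prod_{h=l}^{K-1}T_{S_h}q^h_{i_h},$$
where $c_\pi\in(0,1]$ is a constant and $S_h\subseteq\{i_{h+1},i_h,\dots,i_l\}$. In particular $|S_h|\le h+2$. For $A\subseteq U$, define
$$E^h_A(i)=\sum_{A'\subseteq A}\eta_h^{|A\setminus A'|}\,D^{\eta_h}_{A'}q_i^h .$$
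By Lemma 1,
$$D_U^{\alpha_l}W_\pi\le\frac1n\sum_{(U_h)}\ \prod_{h=l}^{K-1}e^{(h+2)\eta_h}\,E^h_{U_h}(i_h).$$
The sum is over all assignments of the elements of $U$ to levels $l,\dots,K-1$, and $U_h$ is the set assigned to level $h$.

The right side no longer involves the sets $S_h$, so its sum over paths factorizes. Summing over $i_K$ cancels the factor $1/n$. By Lemma 2(a),
$$\sum_iE^h_A(i)\le(2\eta_h)^{|A|},\qquad\sum_{i:\ \gamma_i\ge t}E^l_A(i)\le2(2\eta_l)^{|A|}\,\tau(t/\rho_l).$$
Also $\sum_{h\ge0}(h+2)4^{-h}<4$. The total is therefore at most
$$2e^4\,\tau(t/\rho_l)\sum_{(U_h)}\prod_h(2\eta_h)^{|U_h|}=2e^4\,(2\alpha_l)^{|U|}\,\tau(t/\rho_l).$$
Since $\alpha_l\le\frac43\eta_l$, the lemma follows. ∎

*Proof of Theorem 2.* By Lemma 3, it remains to show that each kind of leaf contributes $O(a)$ to the expected gap.

**The final holder.** Lemma 4 with $l=0$ and $U=\emptyset$ bounds this contribution by a constant times
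$$\int_0^\infty\tau(t/\rho_0)\,dt\le2\rho_0=88a.$$

**Estimates for one round.** Fix a round $l$. Write $\eta=\eta_l$, $\zeta=\zeta_l$, $\alpha=\alpha_l$, $q=q^l$ and $\tau_t=\tau(t/\rho_{l+1})$. We will use
$$\eta=\zeta^2\le\zeta\le1,\qquad \eta\rho_{l+1}=176a.$$
Put $s_{ik}=\eta q_i+D_k^\eta q_i$. By Lemma 2(a), $\sum_is_{ik}\le2\eta$ for each $k$.

Consider a path $\pi$ of level $l+1$ with holder $j$, a challenger $i\ne j$, and an agent $k\ne i$. Let $Q=T_jq_i$. Whether or not $k=j$, Lemmas 1(b) and 2(b) give
$$Q\lesssim q_i,\qquad D_i^\eta Q\lesssim\eta q_i,\qquad D_k^\eta Q\lesssim s_{ik},\qquad D^\eta_{ik}Q\lesssim\eta s_{ik}.$$
None of the right sides depends on $j$.

Let $V_{\pi i}=W_\pi Q$ and $R_{\pi i}=D_i^\alpha V_{\pi i}$. For fixed $i$ and $t$, let $\sum'_\pi$ denote the sum over paths of level $l+1$ with $j(\pi)\ne i$ and $\gamma_{j(\pi)}\ge t$. Apply Lemma 1(a) to $W_\pi Q$, and then apply Lemma 4 to the factors involving $W_\pi$. This gives
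$$\sum\nolimits'_\pi R_{\pi i}\lesssim\eta\,\tau_t\,q_i, \tag{5}$$
$$\sum\nolimits'_\pi D^\alpha_{ik}V_{\pi i}\lesssim\tau_t\,(\eta^2q_i+\eta s_{ik})\lesssim\eta\,\tau_t\,s_{ik}. \tag{6}$$

**The holder keeps the prize in Step 3.** Write $r^{(i)}=q^{\zeta,[n]\setminus\{i\}}$ and $\bar r_k=\max_{i\ne k}r_k^{(i)}$. Lemma 2(c) gives $\sum_k\bar r_k\le2$. Lemmas 1(b) and 2(b) give
$$T_jr^{(i)}_k\lesssim\bar r_k,\qquad D_k^\zeta T_jr_k^{(i)}\lesssim\zeta\,\bar r_k.$$
Moreover $e^{-\alpha}T_kR_{\pi i}\le R_{\pi i}$, because $D^\alpha_{ik}V_{\pi i}\ge0$. By (4), the probability of this leaf satisfies
$$F_{\pi ik}\lesssim\big(D_{ik}^\alpha V_{\pi i}+\zeta R_{\pi i}\big)\,\bar r_k .$$
By (5) and (6), the total probability of such leaves in round $l$ whose winner has gap at least $t$ is at most a constant times
$$\eta\,\tau_t\sum_k\bar r_k\sum_i(s_{ik}+\zeta q_i)\lesssim\eta\zeta\,\tau_t.$$
Integrating over $t$ bounds their contribution by $O(\eta\zeta\rho_{l+1})=O(a2^{-l})$. The sum over all rounds is $O(a)$.

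**The runner-up wins.** Fix an agent $b$ of maximum score, and let $\Gamma=\min_{k\ne b}\gamma_k$. The leaf $(\pi,i,k)$ has probability at most $R_{\pi i}\,T_jr^{(i)}_k\le e\,R_{\pi i}\,r^{(i)}_k$. The best agent in $[n]\setminus\{i\}$ has gap $\Gamma$ if $i=b$, and gap $0$ otherwise. Integrating the tail bound of Lemma 2(a) therefore gives
$$\sum_{k\ne i}r_k^{(i)}\gamma_k\le\Gamma\,\mathbf 1\{i=b\}+176a/\zeta .$$

For the second term we use (5) with $t=0$ and sum over $i$. For the first term, $i=b$ forces $j(\pi)\ne b$ and hence $\gamma_{j(\pi)}\ge\Gamma$, so we can use (5) with $t=\Gamma$. The contribution of round $l$ is thus at most a constant times
$$\frac{a\eta}{\zeta}+\eta\,\Gamma\,\tau(\Gamma/\rho_{l+1})=a2^{-l}+176a\,x_l\,\tau(x_l),\qquad x_l=\Gamma/\rho_{l+1}.$$
If $\Gamma=0$, the last term vanishes. Otherwise consecutive $x_l$ differ by a factor of $4$, and $x\tau(x)\le\min(x,1/x)$. Hence $\sum_lx_l\tau(x_l)\le8/3$, and the sum over all rounds is again $O(a)$.

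The expected gap is therefore $O(a)=O(1+\ln m)$ on every profile. ∎

**Corollary 1.** *For every fixed $m$, the optimal error of impartial selection is $\Theta(1)$. For integers $1\le\Delta\le n/2$, the optimal worst-case ratio of expected score to top score, over profiles with top score at least $\Delta$, is $1-\Theta(1/\Delta)$. For unrestricted nominations, the optimal error is $O(\ln n)$.*

*Proof.* The guarantees follow from Theorem 2, with $m=n-1$ in the unrestricted case.

The lower bounds use the standard two-agent example (Alon et al., 2011). Give each of agents 1 and 2 exactly $\Delta-1$ nominations from other agents, and let the two nominate each other. Any remaining agents abstain. One of the two, say agent 1, wins with probability at most $1/2$. If agent 1 now abstains, this probability is unchanged. Its score is still $\Delta$, and every other score is at most $\Delta-1$. So the expected gap is at least $1/2$. ∎

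The lower bound $1/2$ also holds for $n\ge4$ when abstention is forbidden. Take $\Delta=\lfloor n/2\rfloor$, and send the at most two empty ballots to distinct agents outside $\{1,2\}$.

**Interpretation of Theorem 2.** In round $l$, a handover fails with probability $O(\eta_l)$, and the holder's gap is on the scale $a/\eta_l$. If the holder kept the prize after every failure, our analysis would charge $O(a)$ for each of the $K$ rounds. The runner-up removes this factor of $K$. The weight $R$ of a failed handover may depend strongly on the challenger's ballot, but it still satisfies one-sided privacy in every other ballot. Most of it can therefore be handed to a better agent, and the costs of the rounds become summable.

## 5 DISCUSSION AND CONCLUSION

Wu et al. (2023) used label replacement to compare an attack with a label-independent baseline. We used it to construct probabilities that are exactly independent of the winner's label. With a bounded number of nominations per agent, impartiality then costs only a constant number of nominations, however large the group.

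Several other ingredients have precedents:

- McSherry and Talwar (2007) derived approximate truthfulness from privacy. Nissim et al. (2012) obtained exact truthfulness by mixing a private mechanism with one that penalizes misreports.
- Comparing two agents without their own reports, and giving an unassigned remainder to an agent whose report is ignored, both appear in de Clippel et al. (2008).
- The holder and challenger format resembles the permutation rule of Fischer and Klimm (2015).
- The choosing mechanism of Beimel et al. (2013) shows that private selection can avoid dependence on the number of candidates when each record supports few of them. The rule (3) serves the same purpose here, and also has the higher-order inequalities that our proof needs.

**Limitations.** We do not know whether the factor $\ln m$ is necessary. For unrestricted nominations, a gap remains between $1/2$ and $O(\ln n)$. Our rule is impartial in the standard sense for randomized rules. We do not show that it is a mixture of deterministic impartial rules, and we do not improve the deterministic bounds. The guarantee is in expectation, and the constant in our proof is large. The rule uses $O(\log n)$ rounds, but exact impartiality assumes exact sampling with the probabilities defined by (3).

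### References

N. Alon, F. Fischer, A. Procaccia, and M. Tennenholtz (2011). Sum of us: Strategyproof selection from the selectors. *TARK*.

A. Beimel, K. Nissim, and U. Stemmer (2013). Private learning and sanitization: Pure vs. approximate differential privacy. *APPROX-RANDOM*.

N. Bousquet, S. Norin, and A. Vetta (2014). A near-optimal mechanism for impartial selection. *WINE*.

I. Caragiannis, G. Christodoulou, and N. Protopapas (2019). Impartial selection with additive approximation guarantees. *SAGT*.

I. Caragiannis, G. Christodoulou, and N. Protopapas (2023). Impartial selection with prior information. *The Web Conference*.

J. Cembrano, F. Fischer, D. Hannon, and M. Klimm (2022). Impartial selection with additive guarantees via iterated deletion. *EC*.

K. Chaudhuri and D. Hsu (2011). Sample complexity bounds for differentially private learning. *COLT*.

G. de Clippel, H. Moulin, and N. Tideman (2008). Impartial division of a dollar. *Journal of Economic Theory*.

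C. Dwork, F. McSherry, K. Nissim, and A. Smith (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.

F. Fischer and M. Klimm (2015). Optimal impartial selection. *SIAM Journal on Computing*.

R. Holzman and H. Moulin (2013). Impartial nominations for a prize. *Econometrica*.

F. McSherry and K. Talwar (2007). Mechanism design via differential privacy. *FOCS*.

K. Nissim, R. Smorodinsky, and M. Tennenholtz (2012). Approximately optimal mechanism design via differential privacy. *ITCS*.

R. Wu, J. P. Zhou, K. Q. Weinberger, and C. Guo (2023). Does label differential privacy prevent label inference attacks? *AISTATS*. arXiv:2202.12968.

## A Proof of Lemma 1

Let $|A|\le2$ and $k\notin A$. Regularity gives $D^\alpha_{A\cup\{k\}}f\ge0$, that is, $T_kD_A^\alpha f\le e^\alpha D_A^\alpha f$. This holds on every profile, so it can be iterated:
$$0\le T_SD_A^\alpha f\le e^{\alpha|S|}D_A^\alpha f\qquad\text{whenever }|A|\le2\text{ and }S\cap A=\emptyset. \tag{7}$$

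(a) Applying (2) once for each element of $U$ gives
$$D_U^{\alpha+\beta}(fg)=\sum_{U'\subseteq U}\Big(e^{-\alpha|U\setminus U'|}\,T_{U\setminus U'}D^\alpha_{U'}f\Big)\Big(D^\beta_{U\setminus U'}g\Big).$$
Every term is nonnegative. The term $U'=U$ already has the required form, and (7) bounds the others.

(b) Since $D_k^\alpha T_k=(1-e^{-\alpha})T_k$, we have
$$D_U^\alpha T_Sf=(1-e^{-\alpha})^{|U\cap S|}\,T_SD^\alpha_{U\setminus S}f .$$
This is nonnegative for $|U|\le3$. For $|U|\le2$, the upper bound follows from (7) and $1-e^{-\alpha}\le\alpha$. ∎

## B Proof of Lemma 2

**Regularity.** Fix $\theta$, a profile $y$, and a set $U$ with $|U|\le3$. For $s\in[0,1]^U$, let $y(s)$ be the profile in which each ballot $k\in U$ is multiplied by $s_k$. Write $\partial_A=\prod_{k\in A}\partial/\partial s_k$ and $w(s)=\exp\big(\eta\sum_{k\in U}(s_k-1)\big)$. If $G(y(s))$ is three times continuously differentiable in $s$, the fundamental theorem of calculus gives
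$$(D_U^\eta G)(y)=\int_{[0,1]^U}\partial_U\big[w(s)\,G(y(s))\big]\,ds. \tag{8}$$
All functions below have this smoothness, because $a\ge5$.

Let $f_i=(a/\rho)\,u_i^{a-1}$. Scores are affine in $s$ with nonnegative coefficients, and $x_+^{a-1}$ has nonnegative derivatives up to order three. So (8), with $0$ in place of $\eta$, shows that $f_i$ is $0$-regular.

Next let $A\subseteq U$ have size $\nu\ge1$, and pick $k\in A$. Ballot entries lie in $[0,1]$ and sum to at most $m$. Hölder's inequality therefore gives
$$|\partial_AZ|\le\Big(\frac a\rho\Big)^{\nu}\sum_{i\in B}y_{ki}\,u_i^{a-\nu}\le\Big(\frac a\rho\Big)^{\nu}m^{\nu/a}Z^{1-\nu/a}\le\Big(\frac{\eta}{16}\Big)^{\nu}(1+Z).$$
The last step uses $m^{1/a}\le e$ and $e/44\le1/16$.

Let $H_c=(1+Z)^{-c}$ for $c\in\{1,2\}$. By the chain rule, $\partial_AH_c$ is a sum over the partitions of $A$. A partition with $\beta$ blocks contributes at most $(\beta+1)!\,(\eta/16)^\nu H_c$ in absolute value. For $\nu=1,2,3$, these factorials sum to $2$, $8$ and $44$, each of which is at most $4^\nu$. Hence
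$$|\partial_AH_c|\le(\eta/4)^{|A|}H_c .$$

Now $\partial_U[wH_c]=w\sum_{A\subseteq U}\eta^{|U\setminus A|}\,\partial_AH_c$. The term $A=\emptyset$ equals $\eta^{|U|}wH_c$. The other terms have total absolute value at most $\big((5/4)^{|U|}-1\big)\eta^{|U|}wH_c$. Since $(5/4)^3<2$,
$$0\le\partial_U[wH_c]\le2\eta^{|U|}\,wH_c .$$
The first-order bound also shows that $wH_c$ is nondecreasing in each $s_k$, so $w(s)H_c(y(s))\le H_c(y)$. By (8),
$$0\le D_U^\eta H_c\le2\eta^{|U|}H_c. \tag{9}$$
By Lemma 1(a), $f_iH_2$ is $\eta$-regular. The operator $D_U^\eta$ is a finite linear combination of evaluations, so it commutes with integration over $\theta$. Hence $q_i=\int f_iH_2\,d\theta$ is $\eta$-regular.

**(a)** Since $\sum_iq_i=1$ on every profile, $\sum_iD_U^\eta q_i=(1-e^{-\eta})^{|U|}\le\eta^{|U|}$.

For the tail bound, fix $y$ and the number $\theta_0=\max_{j\in B}d_j(y)-t$. If $d_i(y)\le\theta_0$, then $f_i$ vanishes for $\theta\ge\theta_0$, both at $y$ and after any ballots are replaced by zero. Every $D_U^\eta(f_iH_2)$ is nonnegative, so at $y$ we have
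$$\sum_{i\in B:\ d_i\le\theta_0}D_U^\eta q_i\le\sum_{i\in B}\int_{-\infty}^{\theta_0}D_U^\eta(f_iH_2)\,d\theta=D_U^\eta\big[H_1(\theta_0)\big]\le\frac{2\eta^{|U|}}{1+Z(\theta_0)}.$$
The top candidate alone gives $Z(\theta_0)\ge(t/\rho)^a$, which proves the bound.

**(b)** Since $y_{ii}=0$, we have $T_if_i=f_i$. By (9),
$$D_i^\eta(f_iH_2)=f_i\,D_i^\eta H_2\le2\eta f_iH_2 .$$
For $k\ne i$, identity (2), the bound (9) and $T_kf_i\le f_i$ give
$$D_{ik}^\eta(f_iH_2)=(D_k^0f_i)(D_i^\eta H_2)+(T_kf_i)(D_{ik}^\eta H_2)\le2\eta\,(D_k^0f_i)H_2+2\eta^2f_iH_2 .$$
Identity (2) also gives $(D_k^0f_i)H_2\le D_k^\eta(f_iH_2)$. Integrating over $\theta$ proves both claims.

**(c)** Let $b$ have the maximum score in $[n]$. For every $\theta$, removing a candidate $i$ from $[n]$ lowers $Z(\theta)$ by no more than removing $b$ does. By (3), $q_k^{\eta,[n]\setminus\{i\}}\le q_k^{\eta,[n]\setminus\{b\}}$ whenever $k\ne b$ and $i\ne k$. So the terms with $k\ne b$ sum to at most $1$, and the term $k=b$ is at most $1$. ∎
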